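# Capacity of Distributed Storage Systems with Clusters and Separate Nodes under Simultaneous Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, Luo and Shum determined the functional-repair capacity of a storage system with $L$ clusters of $R$ nodes and one separate node, when nodes fail one at a time and any $k$ nodes must recover the file. We determine the capacity when up to $t$ nodes at arbitrary locations fail together, for any number $E$ of separate nodes. Each newcomer has $d\ge\max\{k+t-1,R+t-2\}$ helpers, including its cluster mates and the other newcomers. An intra-cluster link carries $\beta_I$ symbols and any other link carries $\beta_C\le\beta_I$, whether the sender is a survivor or a newcomer. We prove that some minimum cut has a forest structure, which gives an exact recursion for the capacity, computable in time polynomial in the number of nodes. The capacity has a closed form when $t=2$, and when $t$ divides $R$, $k$ and $E$. With unequal clusters and $t$ part of the input, computing it is strongly NP-hard. Finally, if also $d\ge k+2t-2$ and $\beta_I>\beta_C>0$, adding one separate node to a pure cluster system preserves the capacity at every storage size if and only if $R\mid k$.

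## I. Introduction

A distributed storage system (DSS) spends network bandwidth whenever it replaces a failed node. Dimakis *et al.* [1] found the optimal tradeoff between this bandwidth and node storage by computing min-cuts of information flow graphs. For heterogeneous systems with single failures, Ernvall *et al.* [2] expressed the capacity as a minimum over failure sequences.

In a data center, links inside a cluster are faster than links between clusters. Sohn *et al.* [3] found the capacity for equal clusters when all surviving nodes help. Wang, Wang and Luo [4] allowed fewer helpers and introduced the DSS with clusters and separate nodes (CSN-DSS). The starting point of this paper is the work of Wang, Wang, Luo and Shum [5]. They found the capacity with one separate node [5, Theorem 3] and showed that the effect of this node depends on whether $R\mid k$ [5, Theorem 4]. Several separate nodes were treated later in [6]. These works repair one node at a time. In particular, the repair rule of [5] needs every cluster mate of the failed node, so it cannot handle two failures in one cluster.

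Simultaneous failures have been studied in other models. In cooperative repair [7]–[9] the newcomers exchange data, and Shum and Hu [9] determined the tradeoff for systems without clusters. Abdrashitov *et al.* [10] treated several failures inside one cluster, with free intra-cluster traffic and data collection from whole clusters. The rack-aware model of Zhou and Zhang [11] also has unlimited intra-rack links. To our knowledge, the capacity under the two link budgets of [3]–[5] was not known even for two simultaneous failures and no separate nodes.

We extend the capacity theorem of [5] to $t$ simultaneous failures, keeping its link budgets. Two difficulties arise. The nodes of a cut must be packed into failure groups, which interacts with their division into clusters. Also, a minimum cut may have to enclose more than $k$ nodes.

Section II describes the model and the standing assumption (1). Section III contains the main results: a min-cut formula (Theorem 1), the forest structure (Theorem 2) and the capacity recursion (Theorem 3). It also proves hardness for unequal clusters. Section IV gives the tradeoff and the closed forms (Theorem 4). Their case $t=1$, $E=1$ is [5, Theorem 3], and we claim no novelty for $t=1$. Section V constructs linear codes approaching the capacity. Section VI extends the criterion $R\mid k$ to every $t$ with $d\ge k+2t-2$ (Theorem 5).

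## II. Preliminaries

### A. The CSN-DSS model with simultaneous failures

There are $n=LR+E$ nodes, each storing $\alpha$ symbols. A *cell* is one of the $L$ clusters of size $R$ or one of the $E$ separate nodes. The cell of node $v$ is $C(v)$. The budget $\beta(u,v)$ of a link is $\beta_I$ if $C(u)=C(v)$ and $\beta_C$ otherwise. We assume $\beta_I\ge\beta_C\ge0$ and put $\delta=\beta_I-\beta_C$.

In each round, a set $F$ of at most $t$ nodes fails and is replaced by newcomers in the same positions. Each $v\in F$ is assigned a set $H_v$ of $d$ other nodes, its helpers, which contains $(C(v)\cup F)\setminus\{v\}$. A helper $u$ sends $v$ at most $\beta(u,v)$ symbols in total during the round.

A survivor sends a function of its stored data, which stay unchanged. The newcomers may communicate in any finite number of steps, sending functions of what they have received. At the end of the round each keeps $\alpha$ symbols. Repair is functional: these need not be the lost symbols.

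Throughout, we assume
$$\max\{k+t-1,\;R+t-2\}\le d\le n-1. \tag{1}$$
The first term guarantees at least $k$ surviving helpers, as in [9]. The second makes the required helper sets possible. For $t=1$, the model and its parameter range are those of [5].

### B. Problem formulation

The sets $F$ and $H_v$ are arbitrary, and the code may depend on their history. A file size $\mathcal M$ is *achievable* if, for some block length $N$, a code with all budgets multiplied by $N$ stores at least $N\mathcal M$ symbols so that any $k$ nodes recover them after every finite history. The *capacity* $\mathbb C$ is the supremum of the achievable sizes.

### C. Terminology

A *configuration* is a partition of the nodes into a set $X$, nonempty *groups* $G_1,\dots,G_J$ of sizes $\ell_j\le t$, and a set $Z$. We allow $J=0$, and we call the part containing a node its *label*. The nodes outside $Z$ are *selected*. Their number $\kappa$ is required to satisfy
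$$k\le\kappa\le k+t-1 .$$
In the associated cut, nodes of $X$ are cut at their storage, and the groups fail in turn and are cut at their incoming links. Put
$$Y=\bigcup_jG_j,\qquad x=|X|,\qquad y=|Y|,\qquad \sigma=d+1-\kappa,\qquad \nu=\kappa-k .$$
By (1), $\sigma\ge1$ and $\sigma+\nu\ge t$.

For a cell $c$, let $x_c,y_c,z_c,g_{cj}$ count its nodes in $X,Y,Z,G_j$. A nonempty set $c\cap G_j$ is a *piece*. The *incidence graph* is the bipartite graph on cells and groups with one edge for each piece.

### D. Calculating the cut value

For $v\in B$, define
$$w(v,B)=|C(v)\setminus B|\,\beta_I+\big(d+1-|B\cup C(v)|\big)^+\beta_C .$$
Every helper set of $v$ has total budget at least $w(v,B)$ outside $B$, and $w(v,B)$ is nonincreasing in $B$. Equivalently,
$$w(v,B)=(d+1-|B|)\beta_C+|C(v)\setminus B|\,\delta+\big(|B\cup C(v)|-d-1\big)^+\beta_C. \tag{2}$$
With $B_j=X\cup G_1\cup\dots\cup G_j$, the cut value of a configuration is
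$$MC=x\alpha+\sum_{j=1}^J\sum_{v\in G_j}w(v,B_j).$$
Dropping the last term of (2) gives a lower bound $U\le MC$ that does not depend on the order of the groups:
$$U=V+\delta D,\qquad V=x\alpha+\beta_C\Big(y\sigma+\sum_{i<j}\ell_i\ell_j\Big),\qquad D=\sum_c\Big(y_cz_c+\sum_{i<j}g_{ci}g_{cj}\Big).$$
Thus $D$ counts the pairs of nodes outside $X$ that lie in one cell and have different labels. Finally, write
$$\langle i\rangle=t\lfloor i/t\rfloor,\qquad f(y)=\sum_{i=0}^{y-1}\langle i\rangle .$$

**Lemma 1.**

1. If $y$ objects are divided into parts of size at most $t$, at least $f(y)$ pairs are separated. Equality holds exactly when at most one part is smaller than $t$.
2. Moving one node from $c\cap G_j$ to $Z$ changes $V$ by $(\ell_j-1-\sigma)\beta_C$ and $D$ by $g_{cj}-1-z_c$.
3. Take $a$ nodes from a piece of size $g$ in a cell $c$, and swap their labels with $a$ unselected nodes of another cell $c'$. Then $V$ is unchanged, and $D$ changes by at most $a(g-z_c+z_{c'}-2a)$.

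*Proof.* 1) If two parts are smaller than $t$, moving an object from the smaller to the larger lowers the count. The partition $t,\dots,t,(y\bmod t)$ separates $f(y)$ pairs. This fact also appears in [9].

2) The term $y\sigma$ becomes $(y-1)(\sigma+1)$, and the sum over pairs of groups loses $y-\ell_j$. In $D$, the node gains $g_{cj}-1$ pairs and loses $z_c$.

3) Cell $c$ gains $a(g-a)$ pairs and loses $az_c$. Cell $c'$ gains at most $a(z_{c'}-a)$. ∎

## III. The Capacity of CSN-DSSs with Simultaneous Failures

We first reduce the capacity to a finite minimum, in the manner of [1], [2].

**Theorem 1.** The capacity $\mathbb C$ is the minimum of $MC$ over all configurations. This also holds for cells of arbitrary sizes, with $R$ in (1) denoting the largest size.

*Proof.* Given a configuration, let $G_1,\dots,G_J$ fail in turn. Give each $v\in G_j$ an admissible helper set containing as many nodes of $B_j$ as possible. Its helpers outside $B_j$ then have total budget $w(v,B_j)$.

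By induction over rounds and communication steps, the messages of these outside helpers and the contents of $X$ determine the final contents of $B_J$. These determine the file, since $|B_J|\ge k$. Hence $\mathbb C\le MC$. Achievability is proved in Section V. ∎

There are exponentially many configurations, and $MC$ depends on the order of the groups through the last term of (2). We show that this term needs to be kept for only one group.

A *marked configuration* is a configuration with a set $G_*$, either empty or one of its groups, whose size $\ell_*$ is at least $\nu$. Define
$$\widehat U=U+\beta_C\sum_{v\in G_*}\big(z_{C(v)}-\sigma\big)^+ .$$
If $G_*$ is placed last, $\widehat U$ is obtained from $MC$ by dropping the last term of (2) for the unmarked groups only.

**Theorem 2.** For a CSN-DSS satisfying (1), $\mathbb C$ is the minimum of $\widehat U$ over all marked configurations. The minimum is attained by a configuration whose incidence graph is a forest.

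*Proof.* Exchange arguments show that a suitable minimizer has no cycle, and that at most one of its clusters can make a dropped term positive. When the groups meeting that cluster fail first, all dropped terms vanish. Appendix A gives the full proof. ∎

Since $G_*=\emptyset$ is allowed when $\kappa=k$, Theorem 2 implies
$$\min U\;\le\;\mathbb C\;\le\;\min_{\kappa=k}U. \tag{3}$$

We now minimize over forests. A vector $\mathbf m=(l,e,x,y)$ of nonnegative integers records a supply of $l$ clusters and $e$ separate nodes, containing $x$ nodes of $X$ and $y$ nodes of $Y$. We define tables $Q^\theta_h(\mathbf m)$ for $0\le h\le t$ and $\theta\in\{1,\dots,d,\infty\}$, and $P_h(\mathbf m)$ for $0\le h\le R$.

Set $Q^\theta_0(\mathbf 0)=P_0(\mathbf 0)=0$. Every other entry is given by
$$Q^\theta_h(\mathbf m)=\min\Big\{Q^\theta_{h-g}(\mathbf m')+P_b(\mathbf m'')+\delta\Big[(g+b)z+\tbinom{g+b}2-\tbinom g2\Big]+\beta_C\,g(z-\theta)^+\Big\}, \tag{4}$$
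$$P_h(\mathbf m)=\min\Big\{P_{h-g}(\mathbf m')+Q^\infty_b(\mathbf m'')-\delta\tbinom g2-\beta_C\tbinom{g+b}2\Big\}, \tag{5}$$
where an empty minimum is $+\infty$.

- In (4), the minimum is over integers $0\le g\le h$ and $b,\xi,z\ge0$, and over decompositions $\mathbf m=\mathbf m'+\mathbf m''+\mathbf u$. Either $\mathbf u=(1,0,\xi,g+b)$ and $\xi+g+b+z=R$, or $\mathbf u=(0,1,\xi,g+b)$ and $\xi+g+b+z=1$.
- In (5), it is over $1\le g\le h$, $0\le b\le t-g$ and $\mathbf m=\mathbf m'+\mathbf m''$.

**Theorem 3.** For a CSN-DSS satisfying (1),
$$\mathbb C=\min_{0\le x\le k}\,(x\alpha+\Phi_x),\qquad 
\Phi_x=\min_{y,\ell}\Big\{\beta_C\Big[y\sigma+\tbinom y2-\tbinom\ell2\Big]+Q^\sigma_\ell(L,E,x,y)\Big\},$$
where $\sigma=d+1-x-y$, $0\le\ell\le t$ and $k\le x+y\le k+\min\{\ell,t-1\}$. All the $\Phi_x$ can be computed with a number of arithmetic operations polynomial in $n$, uniformly in $t$.

*Proof.* The quantity $\widehat U-x\alpha-\beta_C[y\sigma+\binom y2]$ is a sum of local terms on the incidence graph:

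- $\delta[y_cz_c+\binom{y_c}2]$ for each cell;
- $-\beta_C\binom{\ell_j}2$ for each group;
- $-\delta\binom g2$ for each piece of size $g$;
- $\beta_Cg(z_c-\sigma)^+$ for each piece $c\cap G_*$ of size $g$.

An entry $Q_h^\theta$ describes a collection of cells and groups that supplies $h$ nodes to one further *open group*. An entry $P_h$ describes a collection whose groups take $h$ nodes from one further *open cell*, which is not counted in $\mathbf m$. In both cases all local terms are included except that of the open vertex. The parameter $\theta$ is $\sigma$ if the open group is marked and $\infty$ otherwise.

Rule (4) adds a cell that gives $g$ nodes to the open group, $b$ nodes to the groups of a $P$-collection, $\xi$ nodes to $X$ and $z$ nodes to $Z$. Rule (5) adds an unmarked group that takes $g$ nodes from the open cell and $b$ nodes from a $Q$-collection. Each rule adds exactly the new local terms. By induction, every finite candidate in the theorem is the value $\widehat U$ of a marked configuration with $\ell_*=\ell$.

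Conversely, take a marked forest. It has $x\le\kappa-\ell_*\le k$. Root the component of $G_*$, if there is one, at $G_*$, and root every other component at a cell. Attaching the children of each vertex one at a time is a sequence of applications of (4) and (5). The components rooted at cells are added by (4) with $g=0$. So the displayed minimum is at most the value of every marked forest, and Theorem 2 gives the formula.

Compute the tables in increasing order of $l+e$. At each level compute the $Q$ entries first, and then $P_h$ for increasing $h$. There are $O(n^6)$ entries, each a minimum of $O(n^7)$ terms. ∎

Unless $\mathrm P=\mathrm{NP}$, no such algorithm exists for arbitrary cluster sizes.

**Proposition 1.** If $t$ and arbitrary cluster sizes are part of the input, computing $\mathbb C$ is strongly NP-hard, even for $d=n-1$, $\beta_I=2$ and $\beta_C=1$.

*Proof.* The 3-PARTITION problem gives integers $a_1,\dots,a_{3m}\in(t/4,t/2)$ with sum $mt$, and asks for a partition into $m$ sets of sum $t$. It is strongly NP-complete [12]. Take clusters of sizes $a_1,\dots,a_{3m}$ and $2t$. Put $k=mt$, $d=n-1$ and $\alpha=n=(m+2)t$.

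The last term of (2) vanishes, so $\mathbb C=\min(V+D)$ by Theorem 1. Here $\sigma>t$ in every configuration. If $\kappa>k$, we can therefore lower $V$ by Lemma 1(2), or by shrinking $X$ when $Y$ is empty. For $\kappa=k$, Lemma 1(1) gives
$$V\ge x\alpha+\sum_{i<y}(2t+\langle i\rangle)\ge 2tk+f(k),$$
because every summand is smaller than $\alpha$.

Thus $\mathbb C\le 2tk+f(k)$ exactly when some configuration has $\kappa=k$, $x=0$, $D=0$ and all groups of size $t$. In such a configuration each cluster has a single label, and the cluster of size $2t$ lies in $Z$. These configurations are precisely the solutions of the 3-PARTITION instance. ∎

## IV. Tradeoffs and Closed Forms

The numbers $\Phi_x$ do not depend on $\alpha$. Hence $\mathcal M\le\mathbb C$ if and only if
$$\mathcal M\le\Phi_0\qquad\text{and}\qquad \alpha\ge\max_{1\le x\le k}\frac{\mathcal M-\Phi_x}{x}.$$
This is the tradeoff between storage and repair bandwidth. In two cases the recursion can be replaced by explicit sums.

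Let $0\le e\le\min\{E,\kappa\}$ and $\kappa-e=qR+r\le LR$, with $0\le r<R$. The *standard selection* for $(\kappa,e)$ consists of $e$ separate nodes, $q$ whole clusters and $r$ nodes of one more cluster. This is the horizontal selection of [3]–[5]. Let $p_0\le\dots\le p_{\kappa-1}$ be the sorted list consisting of

- $e$ zeros;
- $q$ copies of $\langle0\rangle,\langle1\rangle,\dots,\langle R-1\rangle$;
- the numbers $R-r+\langle i\rangle$ for $0\le i<r$.

Define
$$S(\kappa,e)=\sum_{i=0}^{\kappa-1}\min\big\{\alpha,\ (d+1-\kappa+\langle i\rangle)\beta_C+p_i\delta\big\}.$$

**Theorem 4.** Consider a CSN-DSS satisfying (1).

1. If $t$ divides $R$, $k$ and $E$, then $\mathbb C=S(k,\min\{E,k\})$.
2. If $t=2$, then $\mathbb C=\min S(\kappa,e)$, where the minimum is over $\kappa\in\{k,k+1\}$ and all admissible $e$.

*Proof.* In the first case, a lower bound that separates into a sum over nodes is attained by blocks of $t$ nodes. In the second, the nodes can be paired optimally for $V$ and $D$ at once. Appendix B gives the full proof. ∎

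For $t=E=1$, the summands of $S(k,1)$ are those of [5, Theorem 3] in reverse order.

## V. Code Construction

This section completes the proof of Theorem 1 and allows arbitrary cell sizes. We expand each exchange in time, as is usual for networks with cycles [13]. Following Wu [14] and Shum and Hu [9], we then maintain a bounded family of rank conditions, so that one field serves for all rounds.

Let $\Gamma=\min MC$ and fix an integer $T>t$. Since $\Gamma$ is continuous and homogeneous in the budgets, we may approximate them from below by rationals and scale them. So assume that $\alpha$, $\beta_I/T$ and $\beta_C/T$ are integers.

The *information flow graph* of a history is built as follows.

- The source has an edge of capacity $\alpha$ to the output vertex of each initial node.
- Each newcomer $v$ has a path $v^0\to\dots\to v^T$ of infinite capacity, followed by an edge of capacity $\alpha$ to its output vertex.
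- The current output vertex of each surviving helper $u$ has an edge of capacity $\beta(u,v)$ to $v^0$.
- Distinct newcomers $u,v$ of one round have edges $u^{i-1}\to v^i$ of capacity $\beta(u,v)/T$, for $1\le i\le T$.

**Lemma 2.** Every cut separating the source from $k$ current output vertices has capacity at least $(1-t/T)\Gamma$.

*Proof.* Fix a cut of finite capacity. Going through the rounds, we maintain a set $A$ that contains every position which has so far had an output vertex on the sink side. At the start, $A$ consists of the initial nodes on the sink side, and each contributes $\alpha$ to the cut. If $|A|\ge k$ we are done, since $\Gamma\le k\alpha$. Otherwise put $X=A$.

In a round with failure set $F$, let $S_i$ be the set of $v\in F$ with $v^i$ on the sink side. Finiteness of the cut gives $S_0\supseteq\dots\supseteq S_T$. So at least $T-t$ indices $i$ are *stable*, meaning that $S_{i-1}=S_i$. For $S\subseteq F$, put
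$$\omega(S)=\sum_{v\in S}\ \sum_{u\in H_v\setminus(A\cup S)}\beta(u,v).$$
Let $a$ be the capacity of the cut edges from survivors in this round. Let $b_i/T$ be the capacity of the cut edges in exchange step $i$. For stable $i$ we have $a+b_i\ge\omega(S_i)$. Let $S$ minimize $\omega$ among the sets $S_i$ with stable $i$. Then
$$a+\frac1T\sum_ib_i\ \ge\ \frac1T\sum_{i\text{ stable}}(a+b_i)\ \ge\ (1-t/T)\,\omega(S).$$

Let $W$ be the set of $v\in F\setminus S_T$ whose new output vertex is on the sink side. Each of these contributes a further $\alpha$. Add $W\setminus A$ to $X$, record $G=S\setminus(A\cup W)$ as a group if it is nonempty, and replace $A$ by $A'=A\cup W\cup S$. The defining property of $A$ persists because $S\supseteq S_T$. Also $\omega(S)\ge\sum_{v\in G}w(v,A')$.

Stop when $|A|\ge k$ for the first time. Then $|A|\le k+t-1$, so $X$ and the recorded groups form a configuration. For each group, its set $B_j$ contains the set $A'$ of its round. Since $w$ is nonincreasing, the cut has capacity at least $(1-t/T)MC$. ∎

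**Encoding.** Let $M=\lfloor(1-t/T)\Gamma\rfloor$, and take a field $\mathbb F$ with
$$|\mathbb F|>\max\{n\alpha,\ M(T+2)(\alpha+1)^n\}.$$
Each node stores $\alpha$ linear forms in the $M$ file symbols. Call $\mathbf h\in\{0,\dots,\alpha\}^n$ *routable* if $\sum_vh_v\le M$ and some integral flow in the current graph delivers $h_v$ units to the current output vertex of each $v$. We maintain the following invariant.

> For every routable $\mathbf h$, the first $h_v$ forms of the nodes $v$ are jointly linearly independent.

Initially this holds for an $(n\alpha,M)$ Reed–Solomon code.

**Repair.** Let all transmitted and newly stored symbols be linear combinations with indeterminate coefficients. Take a vector $\mathbf h$ that is routable after the round, and decompose its flow into unit paths. Let $h'_u$ count the paths whose last vertex in the old graph is the current output vertex of $u$. Then $\mathbf h'$ was routable before the round.

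Assign the first $h'_u$ forms of $u$ to these paths, giving the first $h_u$ forms of a survivor $u$ to the paths that end there. Forward each form along its path, and let each newcomer store the arriving forms first. For this choice of coefficients, the forms specified by $\mathbf h$ are independent. So one of their maximal minors is a nonzero polynomial, of degree at most $M(T+2)$.

There are at most $(\alpha+1)^n$ routable vectors. The product of their minors therefore has degree less than $|\mathbb F|$ and is nonzero at some point. Using that point as the coefficients preserves the invariant.

**Recovery.** By Lemma 2 and the integral max-flow min-cut theorem, any $k$ nodes support a routable vector of sum $M$. So they recover the file. Letting the scale, and then $T$, tend to infinity gives $\mathbb C\ge\Gamma$. This completes the proof of Theorem 1. ∎

## VI. Comparison of Systems with and without a Separate Node

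Fix $L,R,k,t$ and $d\le LR-1$. Let $\mathbb C_0$ and $\mathbb C_1$ be the capacities for $E=0$ and $E=1$. Every configuration of the first system gives one of the second with the same cut value, so $\mathbb C_1\le\mathbb C_0$.

**Example 1.** Let $L=3$, $R=2$, $k=3$, $d=5$ and $\alpha\ge5\beta_I$. For $t=1$, Theorem 4 gives $\mathbb C_0=12\beta_C+2\delta$. For $t=2$ it gives
$$\mathbb C_0=\min\{11\beta_C+\delta,\ 12\beta_C\},\qquad \mathbb C_1=11\beta_C .$$
The term $12\beta_C$ comes from two whole clusters failing in turn. This cut encloses four nodes although $k=3$, and for $\delta>\beta_C$ no configuration with three selected nodes attains $\mathbb C_0$.

**Theorem 5.** Assume (1) and $k+2t-2\le d\le LR-1$.

1. If $R\mid k$, then $\mathbb C_1=\mathbb C_0$ for all $\alpha$ and all $\beta_I\ge\beta_C\ge0$.
2. If $R\nmid k$ and $\beta_I>\beta_C>0$, then $\mathbb C_1<\mathbb C_0$ for all $\alpha$ in a nonempty open interval with left endpoint
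$$\alpha_0=(d+1-k+jt)\beta_C,\qquad j=\Big\lfloor\frac{\lfloor k/R\rfloor}{\lceil t/R\rceil}\Big\rfloor .$$

*Proof.* If $R\mid k$, every configuration can be compressed into $k/R$ whole clusters without increasing $U$. If $R\nmid k$, we identify all minimizers at $\alpha_0$ and compare their slopes in $\alpha$. Appendix C gives the full proof. ∎

## VII. Conclusions

Under assumption (1), we have determined the functional-repair capacity of CSN-DSSs with up to $t$ simultaneous failures and any number of separate nodes. The forest structure of minimum cuts makes it computable in polynomial time, whereas the problem is NP-hard for unequal clusters.

Our codes approach the capacity by using many exchange steps, and we do not know how few steps suffice. We also leave open the model with separate budgets for links between newcomers, and the criterion of Theorem 5 for $k+t-1\le d<k+2t-2$.

## Appendix A. Proof of Theorem 2

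Take a configuration minimizing $MC$. Delete its last group for as long as at least $k$ selected nodes remain. If no group is left, shrink $X$ to $k$ nodes and put $G_*=\emptyset$. Otherwise mark the last group. These steps do not increase $MC$, so $\min\widehat U\le\mathbb C$ by Theorem 1.

Now choose a marked configuration minimizing $(\widehat U,\ell_*,D)$ lexicographically. We show that it is a forest and that $MC=\widehat U$ for some order of its groups. Note that
$$\sigma+\ell_*\ge\sigma+\nu\ge t. \tag{6}$$

**Step 1: The incidence graph is a forest.** We use the standard cycle argument for transportation problems. Around a cycle, alternately increase and decrease the piece sizes by one. Both choices of sign preserve all $x_c,y_c,z_c,\ell_j$. The quantity $D$ is strictly concave in this direction, and $\widehat U-\delta D$ is linear. By minimality, both choices keep $\widehat U$ unchanged. One of them lowers $D$, a contradiction.

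**Step 2: A cell $c$ with $g\ge1$ nodes in $G_*$ satisfies $z_c+g\le\sigma+\ell_*$.** If $\nu=0$, removing the mark does not increase $\widehat U$, so $G_*$ is empty. Hence we may assume $\nu\ge1$.

Suppose that $z_c+g>\sigma+\ell_*$. Then $z_c>\sigma$. Place $G_*$ last, and move $a=\min\{g,\nu\}$ nodes of $c\cap G_*$ to $Z$. The result is again a marked configuration, and the contributions of the unmarked groups are unchanged.

The contribution of $c\cap G_*$ goes from $gz_c\beta_I$ to $(g-a)(z_c+a)\beta_I$. That of each other node of $G_*$ rises by at most $a\beta_C\le a\beta_I$. So $\widehat U$ changes by at most
$$a(\ell_*-a-z_c)\beta_I .$$
If $a=g$, then $\ell_*-a<z_c$ by supposition. If $a=\nu$, then $\ell_*-a\le t-\nu\le\sigma<z_c$. Thus $\widehat U$ does not increase while $\ell_*$ falls, a contradiction.

Call a cell *deep* if $y_c>0$ and $z_c>\sigma+\ell_*$. Place $G_*$ last. If $v$ lies in an unmarked group $G_j$ and in a cell $c$ that is not deep, Step 2 gives
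$$|B_j\cup c|\le\kappa-\ell_*+|c\cap G_*|+z_c\le d+1 .$$
So the dropped term of (2) vanishes for $v$. If there is no deep cell, the proof is complete.

Otherwise, let $c$ be a deep cell with $z_c$ largest. It is a cluster, it misses $G_*$ by Step 2, and $z_c>t$ by (6). Every swap of labels below preserves $V$ and $G_*$, and does not increase $z_{c'}$ for any cell $c'$ meeting $G_*$. By minimality, no such swap can lower $D$.

**Step 3: Every other cluster $c'$ containing a selected node has $z_{c'}=0$.** Suppose that $z_{c'}\ge1$. If $y_{c'}=0$, swapping a node of $c'\cap X$ with a node of $c\cap Z$ lowers $D$ by $y_c$.

If $y_{c'}>0$, then $z_{c'}\le z_c$. Take a piece of $c$, of size $g\le t<z_c$, and apply Lemma 1(3) with $a=\min\{g,z_{c'}\}$. The bound there equals $a(z_{c'}-z_c-g)$ or $a(g-z_c-z_{c'})$, and both are negative. This proves the claim. In particular, $c$ is the only deep cell.

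**Step 4: Ordering the groups.** Put the groups meeting $c$ first, and let $A$ be their union with $X$. It remains to prove that $|A\cup c|\le d+1$.

Let $\mu$ be the total size of the groups missing $c$. Since $|A\cup c|=\kappa-\mu+z_c$, we may assume that
$$\mu<z_c-\sigma. \tag{7}$$
We show that then $|A\setminus c|\le t-1$. This suffices because $R+t-1\le d+1$.

Let $c'\ne c$ be a cluster containing a selected node. By Step 1 it shares at most one group with $c$. Let $g'$ be its number of nodes in that group, or $0$ if there is none. Then $y_{c'}-g'\le\mu<z_c$.

Suppose that $c'$ has a node in $X$. Swap it with a node of $c$ in the shared group, or with any node of $c\cap Y$ if there is no shared group. This changes $D$ by at most $y_{c'}-g'-z_c<0$, which is impossible. Hence $y_{c'}=R>z_c$, and so $g'\ge1$.

If $c'$ missed $G_*$, then (6) would give
$$\mu\ge\ell_*+R-g'>\ell_*+z_c-t\ge z_c-\sigma,$$
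contrary to (7). Thus $c'$ meets $G_*$ and shares an unmarked group with $c$. Two such clusters would create a cycle through $G_*$. So there is at most one such $c'$, and it contributes exactly $g'$ nodes to $A$.

Next consider the separate nodes. None lies in $X$, since swapping it with a node of $c\cap Y$ would lower $D$ by at least $z_c$. Suppose that two groups $G_i,G_j$ meeting $c$ both contain separate nodes, with $g_{ci}\le g_{cj}$. Swapping a node of $c\cap G_i$ with a separate node of $G_j$ changes $D$ by $g_{ci}-1-g_{cj}<0$. So at most one group meeting $c$ contains separate nodes.

If $A\setminus c$ lies in a single group meeting $c$, it has at most $t-1$ nodes. Otherwise it consists of $g'$ nodes of $c'$ in a group $G_i$ and $s$ separate nodes in another group $G_j$. If $s\ge g_{ci}$, swapping all of $c\cap G_i$ with separate nodes of $G_j$ lowers $D$ by $g_{ci}g_{cj}$. Hence $s<g_{ci}$, and
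$$|A\setminus c|=g'+s<g'+g_{ci}\le t .$$
Therefore $\widehat U=MC\ge\mathbb C$. ∎

## Appendix B. Proof of Theorem 4

The numbers $(d+1-\kappa+\langle i\rangle)\beta_C+p_i\delta$ are nondecreasing in $i$. Hence
$$S(\kappa,e)=\min_{0\le y\le\kappa}\Big\{(\kappa-y)\alpha+\beta_C\big[y(d+1-\kappa)+f(y)\big]+\delta\sum_{i<y}p_i\Big\}. \tag{8}$$

**Part 1.** Put $e=\min\{E,k\}$ and $k-e=qR+r$, with $0\le r<R$. We first show that $U\ge S(k,e)$ for every configuration. This is clear if $x\ge k$, so let $x<k$. Then $y>\nu$.

Give the selected nodes of each cell $c$ the *ranks* $z_c,z_c+1,\dots,|c|-1$, taking the nodes of $Y$ first. Joining two partitions in Lemma 1(1) shows that
$$f(z_c+y_c)\le f(z_c)+f(y_c)+y_cz_c .$$
Since cell $c$ contributes at least $y_cz_c+f(y_c)$ to $D$, it follows that
$$U\ge x\alpha+\beta_C[y\sigma+f(y)]+\delta\sum_{v\in Y}\langle\operatorname{rank}v\rangle. \tag{9}$$

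Move $\nu$ nodes from $Y$ to $Z$, each time taking a node of lowest rank in its cell. The other ranks stay fixed. The integers $y-\nu,\dots,y-1$ have distinct residues modulo $t$, so
$$f(y)-f(y-\nu)\ge\sum_{i=1}^{\nu}\big[(y-i)-(t-i)\big]=\nu(y-t).$$
The bracket in (9) therefore changes by at most
$$\nu(y-\nu-\sigma)-\nu(y-t)=\nu(t-\nu-\sigma)\le0 .$$
So it suffices to bound the right side of (9) when $\kappa=k$.

Let cluster $c$ have $s_c$ selected nodes. Then $\sum_cs_c\ge qR+r$. For $1\le h\le R$, the number of selected nodes of rank at least $h$ is
$$\sum_c\min\{s_c,R-h\}\ \ge\ q(R-h)+\min\{r,R-h\}.$$
The inequality holds because the summand is nondecreasing and concave in $s_c$: moving a node from a less occupied cluster to a more occupied one cannot increase the sum. The right side is the same count for the standard selection. Hence the sorted ranks dominate those of the standard selection term by term.

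Since $t\mid R-r$, applying $\langle\cdot\rangle$ to the ranks of the standard selection gives the list $(p_i)$. Now (8) and (9) give $U\ge S(k,e)$.

For equality, take the standard selection. Divide its separate nodes into blocks of $t$, and the selected nodes of each cluster into blocks of $t$ consecutive ranks. Both $\langle i\rangle$ and $p_i$ depend only on $\lfloor i/t\rfloor$, so the minimum in (8) is attained at a multiple $y$ of $t$.

Use the $y/t$ blocks with the smallest rounded ranks as groups, and put the other selected nodes in $X$. In each cluster the groups form an initial segment of the ranks, so $D=\sum_{i<y}p_i$. Thus $U=S(k,e)$, and (3) completes Part 1.

**Part 2.** Let $t=2$. We first prove that $\mathbb C=\min U$. By (3), it is enough to show that $U\ge\mathbb C$ when $\kappa=k+1$. There are three cases.

- If $Y$ is empty, then $U\ge k\alpha\ge\mathbb C$.
- If some cell has $y_c,z_c\ge1$, move one of its nodes from $Y$ to $Z$. By Lemma 1(2), neither $V$ nor $D$ increases, and (3) applies.
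- Otherwise, marking any group gives $\widehat U=U$, and Theorem 2 applies.

Among the minimizers of $U$, choose one maximizing $\sum z_c^2$ over the clusters. Suppose that two clusters satisfy $0<z_{c'}\le z_c<R$. If $y_c=0$, swap a node of $c\cap X$ with a node of $c'\cap Z$. This does not increase $D$.

If $y_c>0$, apply Lemma 1(3) to a piece of $c$ of size $g$, with $a=\min\{g,z_{c'}\}$. The bound is negative when $a=g$. Otherwise $g=2$ and $a=z_{c'}=1$, and the bound is $1-z_c\le0$. In every case $\sum z_c^2$ increases, a contradiction. So the selected nodes form a standard selection.

Fix a standard selection and the numbers $y_c$. Lemma 1(1) gives
$$U\ge(\kappa-y)\alpha+\beta_C[y\sigma+f(y)]+\delta\sum_c\sum_{i<y_c}\big(z_c+\langle i\rangle\big).$$
Equality is attained by pairing the nodes of $Y$ within cells as far as possible, and then pairing the leftover nodes. For given $y$, the least value of the double sum is $\sum_{i<y}p_i$. By (8), the minimum of $U$ on this selection is $S(\kappa,e)$. ∎

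## Appendix C. Proof of Theorem 5

Since $d\ge k+2t-2$, every configuration has $\sigma\ge t$. By Lemma 1(2),
$$\text{removing a node from a group, with }x\text{ fixed, lowers }V\text{ by at least }\beta_C. \tag{10}$$

**Part 1 ($R\mid k$).** Take a configuration of the system with $E=1$. By (3), it suffices to prove that $U\ge\mathbb C_0$. We may assume $x<k$.

Call the $k/R$ clusters with the smallest $z_c$ *kept*, and call their unselected nodes *holes*. The number of selected nodes outside the kept clusters exceeds the number of holes by $\nu$. Fill every hole by swapping its label with that of an outside selected node. This preserves $V$.

Move the remaining $\nu$ outside nodes to $Z$. Whenever such a node was in $X$, also move a node of $Y$ in a kept cluster to $X$. One exists because $x<k$. By (10), $V$ does not increase. The new configuration selects exactly the kept clusters.

Consider a pair counted by the new $D$. If at most one of its nodes was a hole, the old $D$ counted it too.

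Otherwise both nodes were holes of one kept cluster $c$. There is only one separate node, so at least one of the two received its label from a node $u\in Y$ of a cluster $c'$ that was not kept. Charge the pair to $u$. The node $u$ is charged at most $z_c-1$ times. In the old $D$ it formed $z_{c'}\ge z_c$ pairs with unselected nodes of $c'$. Those pairs have disappeared, and they are distinct for distinct $u$.

So $D$ does not increase either. The new configuration has $\kappa=k$ and does not select the separate node. Hence $U\ge\mathbb C_0$ by (3).

**Part 2 ($R\nmid k$).** Write $k=qR+r$ with $1\le r<R$, and put
$$\lambda=R\big(q-j\lceil t/R\rceil\big).$$
Then $0\le\lambda<t$.

Let $\alpha=\alpha_0$. A configuration with $\kappa>k$ does not minimize $V$, by (10) or by shrinking $X$. For $\kappa=k$, Lemma 1(1) gives
$$V\ \ge\ k\alpha_0+\beta_C\sum_{i<y}\big(\langle i\rangle-jt\big)\ \ge\ V^*:=k\alpha_0+\beta_C\sum_{i<jt}\big(\langle i\rangle-jt\big).$$
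Since $\beta_C,\delta>0$, we have $U\ge V^*$, with equality exactly when
$$\kappa=k,\qquad jt\le y\le(j+1)t,\qquad\text{at most one group is smaller than }t,\qquad D=0. \tag{11}$$

Let $E=0$ and suppose that (11) holds. Each cluster meeting $Y$ is then wholly selected and meets only one group. There are at most $q$ such clusters, and a group of size $t$ needs at least $\lceil t/R\rceil$ of them. Thus there are exactly $j$ groups of size $t$, and $y\le jt+\lambda$.

This bound is attained. Form each of $j$ groups of size $t$ inside its own $\lceil t/R\rceil$ clusters, and put the other nodes of these clusters in $X$. If $\lambda>0$, form one more group from $\lambda/R$ whole clusters. Finally put $r$ nodes of another cluster in $X$.

For $E=1$, unselect one of these $r$ nodes and add the separate node to the group of size $\lambda$, creating this group if $\lambda=0$. The result satisfies (11) with $y=jt+\lambda+1$.

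In either system, $\min U$ is the minimum of finitely many affine functions of $\alpha$, with slopes $x$. For all sufficiently small $\varepsilon>0$, its value at $\alpha_0+\varepsilon$ is therefore attained by a configuration satisfying (11). By (3), this value is the capacity. Hence
$$\mathbb C_0=V^*+\varepsilon(k-jt-\lambda),\qquad \mathbb C_1\le\mathbb C_0-\varepsilon. \qquad ∎$$
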